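# Stability of Linear-Storage Filtering in Learning-to-Defer via a Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-to-defer router can track many experts in linear storage by treating their private states as independent given a shared state. Each such projection leaves the current routing costs unchanged. We ask whether repeating it is safe, and determine exactly the model sizes for which it always is. With one regime and scalar states, the projected filter obeys a maximum principle. It forgets its initial mean at the rate $\rho$ of the dynamics, for every pool size, loading, noise level, and consultation sequence. Under fixed schedules, its worst-case squared error has order $1/(1-\rho)$ times the shared variance, and a polynomial bound holds under adaptive consultation. A second regime, a second shared coordinate, or a second private coordinate each permits exponential divergence, already with two experts and the true parameters. In one stationary model, the greedy router has zero regret without an archive and regret $\Omega(\min\{T,N\})$ after replaying $N$ fully observed dates.

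## 1 Introduction

In learning-to-defer (L2D), a forecaster chooses between its own prediction and that of an expert. For time series, Montreuil et al. (2026) base this choice on a state-space model with one shared state and one private state per expert. The full covariance grows quadratically with the pool, so they also propose a *structured filter* with linear storage. It discards, at every date, the dependence between private states that remains given the shared state.

They show that one projection preserves every current routing cost. With up to 64 experts, they measure a cost difference below $0.15\%$ from full covariance. However, the discarded covariances also determine later gains, so their effect passes through a feedback loop. Their regret theorems take predictive accuracy as an input and do not address this loop.

We ask whether the structured filter has bounded error when its model is stable and exactly correct. The answer depends on the number of regimes and on the state dimensions, and not on the number of experts once there are two.

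**Contributions.**

**i) A maximum principle.** With one regime and scalar states, the filter contracts in an explicit weighted maximum norm at the best possible rate. No weak-coupling or fast-mixing condition is needed (Theorem 1).

**ii) Error bounds free of the pool size.** We find the order of the worst-case error under fixed schedules, and bound the distance to the exact filter under any router (Theorem 2).

**iii) A complete classification.** Every larger model size contains a model on which the filter diverges exponentially (Theorem 3).

**iv) An archive that causes regret.** Correct historical data can turn a zero-regret router into one with linear regret (Theorem 4).

## 2 Related Work

**Projected filters.** The structured filter repeatedly applies a tree projection (Chow and Liu, 1968), as thin junction tree filters do (Paskin, 2003). Boyen and Koller (1998) bound the accumulated error for finite-state chains, given a mixing rate and a bound on each projection error. Dimension-free bounds for local filters use mixing or weak-interaction conditions (Rebeschini and van Handel, 2015; Rimella and Whiteley, 2022). Bishop et al. (2018) treat small perturbations of Kalman–Bucy filters, and projections onto an algebra that contains the model matrices.

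Closest to our setting, Pogorelyuk et al. (2020) study a block-diagonal filter for subsystems coupled by a white input. They prove that its covariance converges and that it is stable for small coupling, and they point out that it can be unstable otherwise. Our positive results allow a persistent shared state, coupling of any strength, and arbitrary observation patterns.

**Neglected correlations and proof techniques.** It is well known that ignoring correlations can make a filter overconfident (Julier and Uhlmann, 1997). Our path weights are in the spirit of walk-sums for Gaussian message passing (Malioutov et al., 2006). Appendix D uses the fading-memory polynomial filter (Morrison, 1969), the classical instability of third-order loops at low gain, and a Riccati concavity argument as in Sinopoli et al. (2004).

## 3 Background

### 3.1 Deferral with Shared and Private States

The model of Montreuil et al. (2026) has a Markov regime $z_t\in\{1,\dots,M\}$, a shared state $g_t\in\mathbb R^{d_g}$, and private states $u_{t,k}\in\mathbb R^{d_\alpha}$ for $k=1,\dots,K$:

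$$
\begin{aligned}
g_t&=A_{z_t}g_{t-1}+\eta_t,& r_t&=\psi_t^\top\Gamma_0g_t+\varepsilon_{t,0},\\
u_{t,k}&=B_{z_t}u_{t-1,k}+\eta_{t,k},& d_{t,k}&=\psi_t^\top(\Gamma_kg_t+u_{t,k})+\varepsilon_{t,k}.
\end{aligned}
$$

The noises are independent centered Gaussians with positive-definite covariances $Q^g,Q^u,R_0,R_k$, which may depend on the regime. The states at date 1 are independent centered nondegenerate Gaussians. The features $\psi_t$ are deterministic and bounded. All transition matrices have operator norm below one in some fixed coordinates.

With reference predictor zero and output bound one, the target is $y_t=\tanh(-r_t)$ and expert $k$ forecasts $\tanh(d_{t,k})$. Date $t$ reveals $r_t$ and $(d_{t,k})_{k\in\mathcal V_t}$. We call $(\mathcal V_t)$ the *schedule*. An archive date reveals all experts, and a live round reveals at most one.

An action costs its squared error plus its fee. The greedy router minimizes the cost predicted by its filter. Its regret $\operatorname{Reg}_T$ is the expected excess cost over $T$ live rounds, relative to an oracle that minimizes the true conditional cost given the same history. Throughout, every filter uses the true parameters and initial law, unless stated otherwise.

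### 3.2 The Structured Filter

The filter maintains a law

$$
g\sim\mathcal N(\mu_0,V),\qquad u_k\mid g\sim\mathcal N\bigl(\mu_k+L_k(g-\mu_0),D_k\bigr),
$$

with the $u_k$ independent given $g$. *Correction* is exact conditioning on the revealed channels, which preserves this form. *Prediction* multiplies the means by $A$ and $B$ and sets

$$
\begin{gathered}
V'=AVA^\top+Q^g,\qquad J=VA^\top V'^{-1},\qquad S=V-JV'J^\top,\\
L_k'=BL_kJ,\qquad D_k'=B(D_k+L_kSL_k^\top)B^\top+Q^u .
\end{gathered}\tag{1}
$$

This propagates each pair $(g,u_k)$ exactly. It omits the term $BL_kSL_l^\top B^\top$ from the covariance of $u_k$ and $u_l$ for $k\ne l$. With several regimes the filter also mixes over them, but this step is vacuous for the deterministic regime path we use.

We write $\mu_t$, $V_t$, and $U_{t,k}=D_{t,k}+L_{t,k}V_tL_{t,k}^\top$ for the reported mean and marginal variances before the feedback of date $t$.

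## 4 Stability of Structured Filtering

### 4.1 A Maximum Principle for Scalar States

The *scalar model* has $M=d_g=d_\alpha=1$, as does the one-regime candidate in the experiments of Montreuil et al. (2026). Write $a,b,q,\gamma_k$ for $A,B,Q^g,\Gamma_k$. An expert with $\gamma_k=0$ decouples and is filtered exactly, so assume $\gamma_k\ne0$ for $k\geq1$. Put

$$
\rho=\max\{|a|,|b|\},\qquad \sigma^2=\frac q{1-a^2},\qquad
\|e\|=\max\Bigl\{|e_0|,\max_{k\geq1}\frac{|e_k|}{|\gamma_k|}\Bigr\}.
$$

**Theorem 1 (Uniform forgetting).** *In the scalar model with $V_1\le\sigma^2$, run the structured filter twice on the same observations, changing only its initial mean. For every schedule, the difference $e_t$ between the two means satisfies*

$$\|e_t\|\le2\rho^{t-1}\|e_1\|.$$

The rate cannot be improved, since it is attained when nothing informative is observed.

The usual quadratic Lyapunov argument is unavailable because the omitted covariance is indefinite. We instead track the shared mean and the intercepts $\mu_k-L_k\mu_0$. After rescaling, a correction averages these coordinates, whereas a prediction can enlarge the intercepts. One weight on the shared coordinate, affine in $V$, makes the two effects balance (Lemma 5).

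### 4.2 Error Under Fixed and Adaptive Consultation

**Theorem 2 (Error uniform in the pool).** *Consider the scalar model with $V_1\le\sigma^2$.*

*(i) For every deterministic schedule and all $t,k$,*

$$
\mathbb E(\mu_{t,0}-g_t)^2\le V_t+\frac{8\sigma^2}{1-\rho},\qquad
\mathbb E(\mu_{t,k}-u_{t,k})^2\le U_{t,k}+\frac{8\gamma_k^2\sigma^2}{1-\rho}.
$$

*(ii) For fixed $\rho$ and $\sigma^2$, the supremum of $\mathbb E(\mu_{t,0}-g_t)^2-V_t$ over models, deterministic schedules, and dates is at least $\rho^4\sigma^2/(1-\rho^2)$.*

*(iii) Let each $\mathcal V_t$ be chosen from past observations and independent randomness, with $|\mathcal V_t|\le m$ for some $m\ge1$. If $\mu_t^{\rm ex}$ is the exact conditional mean, then for a universal constant $C$,*

$$
\sup_t\mathbb E\|\mu_t-\mu_t^{\rm ex}\|^2\le\frac{C\sigma^2\log(2m)}{(1-\rho)^3}.
$$

Since $V_t\le\sigma^2$, the worst-case shared error is $\Theta(\sigma^2/(1-\rho))$. The estimate zero has error at most $\sigma^2$, so the filter can be much worse than ignoring the data. Adding experts or dates cannot push the error beyond this order. With one consultation per round, part (iii) controls all $K$ experts simultaneously, with no dependence on $K$.

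### 4.3 The Boundary of Stability

Call a size $(M,d_g,d_\alpha,K)$ *safe* if, for every model of that size and every deterministic schedule, the structured filter's mean squared error is bounded in time.

**Theorem 3 (Classification).** *For $K\ge2$, the size $(M,d_g,d_\alpha,K)$ is safe if and only if $M=d_g=d_\alpha=1$. Every other size has a model with periodic features, schedule, and regime path for which the mean squared error at the start of each period grows exponentially.*

All three basic counterexamples use the same mechanism. The projection understates the variance of the average of two private states, and this reverses the sign of a gain. The resulting correction enlarges the error. Any one additional regime or coordinate lets the model repeat this event indefinitely.

### 4.4 Historical Information and Regret

Divergence can also occur in a time-invariant model, during the replay of the archive.

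**Theorem 4 (A harmful archive).** *For every $K\ge2$ there are constants $c_0,N_0>0$ and a stationary model with $M=d_g=1$, $d_\alpha=3$, constant features, and zero fees, such that for all $T$:*

*(i) without an archive, the structured greedy router has $\operatorname{Reg}_T=0$;*

*(ii) after $N\ge N_0$ archive dates, it has $\operatorname{Reg}_T\ge\frac16\min\{T,c_0N\}$.*

*The full-covariance greedy router has zero regret for every $N$.*

Here the experts are nearly perfect, the reported covariance converges, and every projection preserves every current cost. Nevertheless, the replay makes the estimated private states exponentially large. The router then refuses all experts until these estimates decay, which takes at least a constant multiple of $N$ rounds.

## 5 Conclusion

Structured filtering is unconditionally stable exactly for one regime with scalar states. In that case its error is bounded uniformly in the pool, and in every larger size it can diverge.

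The counterexamples are worst-case constructions and do not show that typical fitted models diverge. The positive results bound state error and do not give sublinear regret. We have not determined the best exponent of $1-\rho$ in Theorem 2(iii), or the smallest dimensions that allow time-invariant divergence.

## A Notation and Reading Guide

Appendix B proves Theorems 1 and 2 and the positive half of Theorem 3. Appendix C proves the negative half, and Appendix D proves Theorem 4.

A superscript $+$ denotes a corrected quantity and a prime a predicted one. Given the schedule and regime path, the gains do not depend on the observed values. The *homogeneous recursion* is the linear recursion followed by the difference of two runs on the same observations. For a deterministic schedule, the estimation error follows this recursion with independent noise added.

## B The Scalar Filter

### B.1 Coordinates

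Replace $u_k$ by $v_k=-u_k/\gamma_k$, and let $\mu_k,L_k,D_k$ refer to $v_k$. Then $\|\cdot\|$ is the ordinary maximum norm.

A date with $\psi_t=0$ carries no information. On other dates, rescale the expert channels to

$$o_k=g-v_k+\varepsilon_k,$$

and let $R_k$ denote the rescaled noise variance. Likewise write the target channel as $o_0=g+\varepsilon_0$, omitting its terms if it is uninformative.

Put $\iota_k=\mu_k-L_k\mu_0$. Set $G_k=D_k/(D_k+R_k)$ for $k\in\mathcal V$, and $G_k=0$ otherwise. Under the filter's law, the $o_k$ are independent given $g$, with laws $\mathcal N((1-L_k)g-\iota_k,\,D_k+R_k)$. Gaussian conditioning gives

$$
\begin{gathered}
\frac1{V^+}=\frac1V+\frac1{R_0}+\sum_{k\in\mathcal V}\frac{(1-L_k)^2}{D_k+R_k},\qquad
\frac{\mu_0^+}{V^+}=\frac{\mu_0}V+\frac{o_0}{R_0}+\sum_{k\in\mathcal V}\frac{(1-L_k)(o_k+\iota_k)}{D_k+R_k},\\
L_k^+=(1-G_k)L_k+G_k,\qquad \iota_k^+=(1-G_k)\iota_k-G_ko_k,\qquad D_k^+=(1-G_k)D_k .
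\end{gathered}\tag{2}
$$

For a vector $e$, let $x=e_0$ and $w_k=e_k-L_ke_0$. By (1), (2), and $1-aJ=q/V'$, the two steps of the homogeneous recursion are

$$
\frac{x^+}{V^+}=\frac xV+\sum_{k\in\mathcal V}\frac{(1-L_k)w_k}{D_k+R_k},\qquad w_k^+=(1-G_k)w_k,\tag{3}
$$

$$
x'=ax,\qquad w_k'=bw_k+bL_k\frac q{V'}x .\tag{4}
$$

Both steps preserve $V\le\sigma^2$. This bound gives $V'\ge V$, so $|J|\le|a|$ and $|L_k'|\le|a|\rho|L_k|$. Also,

$$1-|L_k^+|\ge(1-G_k)(1-|L_k|).\tag{5}$$

Since $L_k=0$ initially, $|L_k|<1$ at all times.

### B.2 The Contraction

Define

$$
c=\frac{|a|(\rho-|a|)}q,\qquad \chi(V)=1-cV,\qquad
\|e\|_\star=\max\Bigl\{\frac{|x|}{\chi(V)},\ \max_k\frac{|w_k|}{1-|L_k|}\Bigr\}.
$$

For $V\le\sigma^2$ we have $cV\le|a|/(1+|a|)$, so $1/2<\chi(V)\le1$.

**Lemma 5 (Maximum principle).** *Suppose $\chi(V)>0$ and all $|L_k|<1$, before and after a step. A correction does not increase $\|e\|_\star$, and a prediction multiplies it by at most $\rho$.*

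*Proof.* Let $\|e\|_\star\le1$. In a correction, $|w_k|\le1-L_k$, so (3) and (2) give

$$
\frac{|x^+|}{V^+}\le\frac1V-c+\sum_{k\in\mathcal V}\frac{(1-L_k)^2}{D_k+R_k}\le\frac1{V^+}-c .
$$

Thus $|x^+|\le\chi(V^+)$, and (5) gives $|w_k^+|\le1-|L_k^+|$.

For a prediction, substituting $c$ and $V'=a^2V+q$ gives two identities:

$$
\rho\chi(V')-|a|\chi(V)=(1-\rho|a|)(\rho-|a|+|a|cV),\qquad
\frac q{V'}\chi(V)=1-\rho|J| .
$$

The first has a nonnegative right side, so $|x'|\le\rho\chi(V')$. The second, with $|b|\le\rho$ and $L_k'=bJL_k$, gives

$$
|w_k'|\le|b|\Bigl(1-|L_k|+|L_k|\frac q{V'}\chi(V)\Bigr)=|b|-\rho|L_k'|\le\rho(1-|L_k'|).\tag{6}
$$

∎

*Proof of Theorem 1.* Since $|e_k|\le|w_k|+|L_k||x|$, we always have $\|e\|\le\|e\|_\star$. At date 1, $L_k=0$ and $\|e\|_\star\le2\|e\|$. Apply Lemma 5 at each step. ∎

### B.3 Fixed Schedules

*Proof of Theorem 2(i).* Let $C_n$ be the true error covariance at date $n$, let $P_n$ be the reported covariance, and let $\Phi_n$ be the homogeneous map from date $n$ to $n+1$. The two covariances undergo the same Joseph-form correction and the same exact propagation. Only $P_n$ is projected. Hence $C_1=P_1$ and

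$$C_{n+1}-P_{n+1}=\Phi_n(C_n-P_n)\Phi_n^\top+E_n,$$

where $E_n$ is the off-diagonal part of $S_n\ell_n\ell_n^\top$, with

$$\ell_n=(0,bL^+_{n,1},\dots,bL^+_{n,K})^\top,\qquad S_n=qV_n^+/V_{n+1}.$$

In particular, $E_n\preceq S_n\ell_n\ell_n^\top$.

Fix a date $t$ and a coordinate $i$, which equals $x_t$ or $w_{t,i}+L_{t,i}x_t$. Replace every coefficient in this expression and in (3)–(4) by its absolute value. Let $\alpha_n,\alpha_n^+,\beta_{n,k}$ be the resulting total weights of $x_n,x_n^+,w_{n,k}$ in coordinate $i$ at date $t$.

The proof of Lemma 5 used only absolute values, so it applies to this recursion too. The vector with $x=1$, $w=0$ has $\star$-norm at most two. Therefore $\alpha_n,\alpha_n^+\le2\rho^{t-n}$.

Reading (3)–(4) backward gives

$$
\alpha_nV_n=\alpha_n^+V_n^+,\qquad \alpha_n^+=|a|\alpha_{n+1}+f_n,\qquad
f_n:=\frac q{V_{n+1}}\sum_k\beta_{n+1,k}|bL_{n,k}^+| .
$$

Thus $0\le f_n\le2$, and

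$$
(C_t-P_t)_{ii}\le\sum_{n<t}S_n\Bigl(\frac{V_{n+1}f_n}q\Bigr)^2\le\frac{2\sigma^2}q\sum_{n<t}f_nV_n^+ .
$$

The last sum telescopes. Since $V_{n+1}-|a|V_n^+\le q$,

$$
\sum_{n<t}f_nV_n^+=\sum_{n<t}\bigl(\alpha_nV_n-|a|\alpha_{n+1}V_n^+\bigr)
\le\alpha_1V_1+q\sum_{n<t}\alpha_{n+1}\le2\sigma^2+\frac{2q}{1-\rho}.
$$

Using $\sigma^2/q\le1/(1-\rho)$ gives $(C_t-P_t)_{ii}\le8\sigma^2/(1-\rho)$. Undoing the rescaling proves the claim. ∎

*Proof of Theorem 2(ii).* Take $a=b=\rho$, $V_1=\sigma^2$, $\psi_t=1$, an uninformative target, and $K$ identical experts with unit loadings, all observed. By symmetry, the correction of $g$ and of the average $\bar v$ uses only the average channel.

Let the initial private variance tend to infinity, and let the private innovation and emission variances tend to zero. After date 1, the errors in $g$ and $\bar v$ both equal $-g_1$, and $V=\sigma^2$, $L_k=1$, $D_k=0$.

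At date 2, (1) gives $V=\sigma^2$, $L_k=\rho^2$, and $D_k=\rho^2q$. The average innovation equals $\eta_2$. As $K\to\infty$, (2) shows that its gain on $g$ tends to $1/(1-\rho^2)$ and that $V^+\to0$. The corrected shared error tends to

$$-\rho g_1+\frac{\rho^2}{1-\rho^2}\eta_2,$$

which has variance $\rho^2\sigma^2/(1-\rho^2)$. One more prediction multiplies the excess over the reported variance by $\rho^2$. ∎

### B.4 Adaptive Schedules

*Proof of Theorem 2(iii).* The gains now depend on the noise, so we compare the filter pathwise with an observer who also knows $g_1,\dots,g_t$. Selection probabilities depend only on observed data and cancel from Bayes' rule. For this observer the private states are therefore independent Gaussians, tracked by scalar Kalman filters. Write $\mu_k^\circ,D_k^\circ,G_k^\circ$ for their means, variances, and gains.

We first show by induction that

$$0\le D_k-D_k^\circ\le2\sigma^2(1-|L_k|).\tag{7}$$

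The difference starts at zero. A correction multiplies it by $(1-G_k)(1-G_k^\circ)$, so (5) preserves (7). A prediction maps it to $b^2(D_k-D_k^\circ)+b^2L_k^2S$. Since $S=qV/V'\le2\sigma^2\chi(V)q/V'$, the calculation in (6) preserves (7).

Now let $e=\mu-(g,\mu_1^\circ,\dots,\mu_K^\circ)$. Given the observer's information and $\mathcal V_t$, the variables $\nu_k=o_k-g+\mu_k^\circ$ are independent $\mathcal N(0,D_k^\circ+R_k)$ and independent of $\varepsilon_0$. Substitution in (2) shows that $e$ follows (3)–(4) with three added terms. We bound the $\star$-norm of each at the next predicted date.

**Shared correction.** The coordinate $x^+$ receives

$$V^+\Bigl(\frac{\varepsilon_0}{R_0}+\sum_{k\in\mathcal V}\frac{(1-L_k)\nu_k}{D_k+R_k}\Bigr).$$

Its conditional variance is at most $V^+\le\sigma^2$, because $D_k^\circ\le D_k$. By Lemma 5, its contribution has second moment at most $4\sigma^2$.

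**Private correction.** Each $w_k^+$ with $k\in\mathcal V$ receives $-(G_k-G_k^\circ)\nu_k$. By (7) and (5), its conditional variance is

$$(G_k-G_k^\circ)(1-G_k)(D_k-D_k^\circ)\le2\sigma^2(1-|L_k^+|).$$

Prediction multiplies this term by $b$. The norm then divides it by $1-|L_k'|\ge\max\{1-|L_k^+|,\,1-\rho\}$. The contribution is thus the largest absolute value of at most $m$ conditionally centered Gaussians, each of variance at most $2\sigma^2/(1-\rho)$. Its second moment is $O(\sigma^2\log(2m)/(1-\rho))$.

**Shared innovation.** The coordinates $x'$ and $w_k'$ receive $-\eta$ and $L_k'\eta$. The norm of this term is at most $2|\eta|/(1-|a|\rho)$, whose second moment is at most $8\sigma^2/(1-\rho)$.

Put $s_t=(\mathbb E\|e_t\|_\star^2)^{1/2}$, so that $s_1\le2\sigma$. Lemma 5 holds pathwise, and Minkowski's inequality gives

$$s_{t+1}\le\rho s_t+C'\sigma\sqrt{\log(2m)/(1-\rho)}$$

for a universal $C'$. Summing the geometric series bounds $s_t^2$ by the stated quantity. Finally, $\mu_t-\mu_t^{\rm ex}$ is the conditional expectation of $e_t$ given the observed history. Jensen's inequality and $\|e_t\|\le\|e_t\|_\star$ complete the proof. ∎

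### B.5 Arbitrary Initial Variance

*Proof of Theorem 3, sufficiency.* For any $V_1$, we have $V_t\le\sigma^2+a^{2(t-1)}V_1$. Hence $\chi(V)\ge1/2$ and $|J|\le1$ from some date onward. After that date, a correction does not increase $\max\{|L_k|,1\}$, and a prediction multiplies $|L_k|$ by at most $\rho$. Eventually every predicted $|L_k|$ is at most $\rho$.

From then on Lemma 5 applies, and $\|\cdot\|_\star$ is uniformly equivalent to $\|\cdot\|$ at predicted dates. The homogeneous recursion therefore decays geometrically.

The reported covariance is bounded, since its diagonal is at most the unconditional variance. By the Joseph form, the measurement noise injected at a correction has covariance at most the corrected reported covariance. The error is thus a geometrically damped sum of terms with bounded second moments. ∎

## C Divergence in Every Larger Size

It suffices to treat $K=2$ and $(M,d_g,d_\alpha)\in\{(2,1,1),(1,2,1),(1,1,2)\}$. Larger sizes follow by adding unvisited regimes, unobserved experts, and independent coordinates that enter no channel.

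### C.1 Two Dates That Amplify an Error

Take two identical experts, always observed together, with channels $\zeta-v_k+\varepsilon_k$. Here $\zeta$ is a linear function of the shared state. Let $\bar v=(v_1+v_2)/2$. By symmetry, the correction of $(g,\bar v)$ is the Kalman update on the average channel.

Let $U$ be the reported variance of each $v_k$, and let $X=LVL^\top$ be the part explained by $g$. Conditional independence forces

$$\operatorname{Var}(\bar v)=(U+X)/2.\tag{8}$$

In this appendix, variances are the reported ones and errors follow the homogeneous recursion.

Consider the limit in which the channels are noiseless and the $v_k$ stay constant over two dates. Initially, $\bar v$ has variance $\theta$ and error $e$, and $\zeta_1$ has variance tending to infinity. At the second date,

$$\zeta_2=\tfrac56(\zeta_1+\xi),\tag{9}$$

where $\xi$ is independent with variance one and error zero. Any other shared coordinate at that date is independent of $(\zeta_2,\bar v)$.

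The first observation ties $\zeta_1$ to $\bar v$. Both then have error $e$, and $U=X=\theta$. After prediction, $U=\theta$ and $X=\theta^2/(1+\theta)$. By (8),

$$
\operatorname{Cov}(\bar v,\zeta_2-\bar v)=\frac{\theta(2-\theta)}{6(1+\theta)},\qquad
\operatorname{Var}(\zeta_2-\bar v)=\frac{\theta+25}{36}-\frac\theta{2(1+\theta)}\ge\frac7{36}.
$$

Their ratio $\kappa(\theta)$ is the gain on $\bar v$, and it is positive for $0<\theta<2$. Without projection the covariance would be $-\theta/6$, so the projection has reversed its sign.

The predicted errors in $\zeta_2$ and $\bar v$ are $5e/6$ and $e$. The second correction therefore gives $\bar v$ the error

$$\bigl(1+\kappa(\theta)/6\bigr)e.\tag{10}$$

For $\theta=1$ the factor is $35/34$. After this correction, $U=X=\operatorname{Var}(\bar v)\le\theta$.

### C.2 Three Realizations

Let $n$ be a large integer, and give both experts emission variance $1/n$. In each model, $-v_k$ is the first private coordinate. A period starts with two dates on which both experts are observed.

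**Two regimes.** The regimes alternate, starting with regime 1, and the period has length two. Take $\psi_t=\Gamma_k=1$, $\Gamma_0=0$, and $B=1-1/n$. Set $(A,Q^g,Q^u)=(0,n,1)$ in regime 1 and $(5/6,25/36,1/n)$ in regime 2. Then $\zeta=g$ satisfies (9).

Each period starts with $g$ independent of $\bar v$, with variance $n$ and error zero.

**Two shared coordinates.** Each period ends with $n^2$ dates without experts. Take $B=1-n^{-3}$, $Q^u=n^{-2}$, $R_0=n^2$, and

$$
A=\begin{pmatrix}0&0\\5/6&0\end{pmatrix},\qquad Q^g=\operatorname{diag}(n,25/61),\qquad \Gamma_k=(1,1),\qquad\Gamma_0=(1,0).
$$

Let $\psi_t=1$ on the first date of a period, and $\psi_t=n^2$ otherwise. The target reads only the fresh coordinate $g^{(1)}$, which after each prediction is independent of everything else. On the first date, the target leaves $g^{(1)}$ with variance $n^2/(n+1)$. On other dates it leaves variance at most $n^{-2}$.

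Hence $\zeta_1=g_1^{(1)}+g_1^{(2)}$ has diverging variance. Up to a term that is known in the limit,

$$\zeta_2=\tfrac56\bigl(\zeta_1-g_1^{(2)}\bigr)+\eta_2^{(2)}.$$

The noise here has limiting variance $(1+\frac{25}{36})\frac{25}{61}=\frac{25}{36}$, as in (9).

Since $A^2=0$, each period starts with $g$ independent of $\bar v$, with covariance $\operatorname{diag}(n,25/61+o(1))$ and error zero.

**Two private coordinates.** Again each period ends with $n^2$ dates without experts. Take $A=1-1/n$, $Q^g=1$, $\Gamma_0=0$, and

$$
B=\operatorname{diag}(1-n^{-3},0),\qquad Q^u=n^{-2}I,\qquad \Gamma_k=(0,1)^\top.
$$

Let $\psi_t=(1,1)^\top$ on the first date of a period, and $\psi_t=(1,5/6)^\top$ otherwise. The second private coordinate is white and only adds vanishing emission noise. Thus $\zeta_1=g_1$ and $\zeta_2=\frac56g_2$ satisfy (9) in the limit.

The stationary shared variance is $\sigma_n^2\ge n/2$. At the start of a period we require $V\in[\sigma_n^2/2,\sigma_n^2]$, $|\operatorname{Cov}(g,\bar v)|\le1$, and a shared error no larger in magnitude than that of $\bar v$.

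### C.3 Closing the Loop

*Proof of Theorem 3, necessity.* Call the start of a period *admissible* if $\theta\in[1/4,3/2]$ and the shared state meets the conditions stated for its model.

As $n\to\infty$, the first gain tends to one on $\zeta_1$ and to zero on $\bar v$. The later denominators in Appendix C.1 stay bounded away from zero. The calculation there is therefore the limit of the actual two dates, uniformly over admissible starts with $|e|=1$.

In the rest of the period, up to $o(1)$, the variance $U$ increases by one, $X$ falls to zero, and the error in $\bar v$ is unchanged. By (8), the next value of $\theta$ lies within $o(1)$ of $[1/2,5/4]$. The conditions on the shared state are restored exactly in the first two models. In the third they are restored because $A^{n^2}\le e^{-n}$.

The factor in (10) is continuous and exceeds one on $[1/4,3/2]$. So for one sufficiently large $n$, admissible starts lead to admissible starts, and every period multiplies $|e|$ by at least some $\Lambda>1$.

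Choose an admissible initial law with independent blocks and $\theta=1$. After $j$ periods, the actual estimation error in $\bar v$ contains its initial value with a coefficient of magnitude at least $\Lambda^j$. All its other terms are independent of that value. Its variance is therefore at least $\Lambda^{2j}$. ∎

## D A Harmful Archive

### D.1 The Model

Let

$$
W=\begin{pmatrix}1&1&0\\0&1&1\\0&0&1\end{pmatrix},\qquad \psi=(1,0,0)^\top,\qquad
\Delta^{-1}=\sum_{j\ge1}\Bigl(\frac45\Bigr)^j(W^{-j})^\top\psi\psi^\top W^{-j}.
$$

The sum converges and is positive definite, since the rows $\psi^\top W^{-j}$ grow polynomially and span $\mathbb R^3$. Put $s=\psi^\top\Delta\psi$. Shifting the summation index and inverting gives

$$
W\Bigl(\Delta-\frac{\Delta\psi\psi^\top\Delta}{1+s}\Bigr)W^\top=\frac45\Delta .\tag{11}
$$

Taking determinants gives $1+s=125/64$. For a small $\delta>0$, define $R$ and $p$ by

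$$
\delta s+R=\delta(1+s)\frac{K-1}{K-1/28},\qquad \delta s+R+Kp=28\,\delta(1+s).\tag{12}
$$

Both are positive multiples of $\delta$, because $\frac{61}{125}<\frac{28}{55}\le\frac{K-1}{K-1/28}<1$.

Set $\varrho=0.99$ and

$$
A=0,\quad Q^g=1,\quad B=\varrho W,\quad Q^u=\bigl(1-\tfrac45\varrho^2\bigr)\delta\Delta,\quad
\Gamma_k=-\Gamma_0=\psi,\quad R_k=R,\quad R_0=\frac p{1-p}.
$$

Start from the stationary law, and let $\Sigma=O(\delta)$ be the stationary private covariance.

### D.2 Convergence of the Covariance

Since $A=0$, every prediction makes all blocks independent. During the archive the experts have a common predicted covariance $D_n$. The target reduces the shared variance to $p$, after which the expert innovations have covariance $(\psi^\top D_n\psi+R)I+p\mathbf1\mathbf1^\top$. Inverting this matrix gives $D_{n+1}=\mathcal R(D_n)$, where

$$
\mathcal R(D)=B\Bigl[D-\Bigl(\frac{1-1/K}{\psi^\top D\psi+R}+\frac{1/K}{\psi^\top D\psi+R+Kp}\Bigr)D\psi\psi^\top D\Bigr]B^\top+Q^u .
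$$

By (11) and (12), $D_*=\delta\Delta$ is a fixed point.

The map $\mathcal R$ is a convex combination of two Riccati maps, so it is monotone and concave. Since $\mathcal R(\Sigma)\preceq\Sigma$ and $D_*\preceq\Sigma$, the sequence $D_n$ decreases to a fixed point $D_\infty\succeq D_*$.

Let $\tau\le1$ be maximal with $\tau D_\infty\preceq D_*$. Then

$$D_*\succeq\mathcal R(\tau D_\infty)\succeq\tau D_\infty+(1-\tau)Q^u,$$

which forces $\tau=1$. Hence $D_n\to D_*$.

### D.3 Divergence of the Mean

Let $\bar e_n$ be the error in the average private mean. Its homogeneous map is

$$
\Phi_n=B\Bigl(I-\frac{D_n\psi\psi^\top}{\psi^\top D_n\psi+R+Kp}\Bigr)\longrightarrow
\Phi=\varrho(W-\kappa\psi^\top),\qquad \kappa=\frac{W\Delta\psi}{28(1+s)}.
$$

By (11), $W-28\kappa\psi^\top=\frac45\Delta W^{-\top}\Delta^{-1}$, which has the triple eigenvalue $4/5$. A characteristic polynomial is affine along a rank-one perturbation, so that of $W-\kappa\psi^\top$ is

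$$\tfrac{27}{28}(\lambda-1)^3+\tfrac1{28}\bigl(\lambda-\tfrac45\bigr)^3 .$$

Its roots are $(3-\frac45\omega)/(3-\omega)$ with $\omega^3=-1$. One root is $0.95$. The others form a nonreal pair $\lambda,\bar\lambda$ with $|\lambda|^2=181/175$, so $\varrho^2|\lambda|^2>1.01$. Evaluating the polynomial at one gives $\kappa_3=1/3500>0$.

An eigenvector for $\lambda$ is $\xi=(1,\ \lambda-1+\kappa_1,\ -\kappa_3/(\lambda-1))^\top$. Let $\xi'$ be an eigenvector for $0.95$. For real $\ell$, the sum $|\ell^\top\xi|+|\ell^\top\xi'|$ is a norm, and $\Phi^\top$ multiplies its two terms by $\varrho|\lambda|>1$ and $0.95\varrho<1$.

For $\ell_i=(W^i)^\top\psi=(1,i,\binom i2)^\top$, we have $\ell_0^\top\xi=1$ and

$$
\operatorname{Im}(\ell_i^\top\xi)=\operatorname{Im}(\lambda)\Bigl(i+\binom i2\frac{\kappa_3}{|\lambda-1|^2}\Bigr).
$$

So $|\ell_i^\top\xi|$ is at least a positive constant times $(1+i)^2$. All the $\ell_i$ therefore lie in one cone $\{|\ell^\top\xi|\ge c_1|\ell^\top\xi'|\}$ with $c_1>0$.

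Fix $1<\Lambda<\varrho|\lambda|$. For all $n\ge n_0$, with $n_0$ large, $\Phi_n^\top$ preserves this cone and multiplies $|\ell^\top\xi|$ on it by at least $\Lambda$. The average private innovation at date $n_0$ has covariance $Q^u/K\succ0$ and is independent of all other noise. Consequently, for some $c_2>0$ and all $N\ge n_0$ and $i\ge0$,

$$\operatorname{sd}(\psi^\top B^i\bar e_{N+1})\ge c_2\,\varrho^i\Lambda^N.\tag{13}$$

### D.4 Regret

*Proof of Theorem 4.* The target is symmetric and independent of the past. Every filter's internal forecast therefore equals the Bayes forecast, zero. An exact filter then gives zero regret, which proves the statement about full covariance.

Without an archive, at most one $L_k$ is nonzero after each correction, and prediction resets it to zero. All terms omitted in (1) vanish, so the structured filter is exact. This proves (i).

For (ii), suppose no expert is consulted in the first $i$ live rounds. Target observations do not move the private means, so the next predicted mean of $d_k$ is

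$$m_{i,k}=\psi^\top B^i\mu_{N+1,k}.$$

Under the filter's law, let $Y$ be the target and $H_k$ the expert forecast. The predicted excess cost of expert $k$ over the internal action is $\mathbb EH_k^2-2\mathbb E[H_kY]$. The reported variances are uniformly bounded and $\mathbb EY=0$, so this excess tends uniformly to one as $|m_{i,k}|\to\infty$. There is thus a constant $m_*$ such that the router consults nobody when all $|m_{i,k}|>m_*$.

The $m_{i,k}$ are Gaussian functions of the archive and are exchangeable in $k$. Each therefore has standard deviation at least that of their average. Put $c_0=\log\Lambda/(2\log(1/\varrho))$. The true states have bounded variance, so (13) gives

$$\operatorname{sd}(m_{i,k})\ge c_2\Lambda^{N/2}-O(1)\qquad(0\le i\le c_0N).$$

By the Gaussian density bound and a union bound, all these $|m_{i,k}|$ exceed $m_*$ with probability $1-O(KN\Lambda^{-N/2})$. On that event, induction shows that nobody is consulted in the first $\lfloor c_0N\rfloor+1$ live rounds.

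In each of these rounds, the router's expected cost is at least $(1-o(1))\mathbb Ey_t^2$ as $N\to\infty$. For a standard Gaussian $Z$,

$$\mathbb Ey_t^2\ge\tanh^2(1)\Pr(|Z|>1)>0.18 .$$

The oracle's expected cost is at most that of expert 1. Since $\tanh$ is 1-Lipschitz, this is at most

$$\mathbb E(d_{t,1}+r_t)^2=\psi^\top\Sigma\psi+R+R_0=O(\delta).$$

Choose $\delta$ small and then $N_0$ large, so that each of these rounds has expected regret at least $1/6$. Every later round has nonnegative conditional regret, which proves (ii). ∎
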